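\documentclass[letterpaper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate,cite}
\newcommand{\ew}{\mathbf{e}_{\omega}}
\newcommand{\eR}{\mathbf{e}_{R}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\boldsymbol{\omega}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{When Geometric Attitude Control Survives Rotor Saturation: A Necessary and Sufficient Condition for Direction-Preserving Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
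This paper determines when the almost global stability of a geometric attitude controller survives direction-preserving saturation. The controllers considered cancel the gyroscopic moment and apply scalar gains to the angular acceleration. They include the surface-based controller of Ramp and Papadopoulos, and geometric PD control with gains proportional to the inertia. The acceleration limit may depend on the direction and, as an even function, on the rate error. The loop is shown to be almost globally stable for all gains that damp at every attitude if and only if, about every axis and at every rate, its limits for accelerating and for braking are equal. Otherwise, for some gains, an open set of initial conditions tumbles forever. On every quadrotor with diagonal, nonspherical inertia, using all the available moment violates this condition, even if the allocation null space is fully exploited. A closed-form allocator that restores the condition is derived. With the attitude feedback faded out at high rates, it gives almost global attitude tracking within the limits of each rotor. This holds for every inertia, all positive gains, and every command with bounded rate and acceleration whose feedforward moment is attainable with a margin at all attitudes.
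\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{fixed-pitch} quadrotor steers itself with four thrusts, each confined to an interval of nonnegative values. The moments that it can produce fill a bounded and very flat polytope. On the vehicle studied in \cite{RP}, the available angular acceleration is about $83$ rad/s$^2$ in roll and $2.4$ rad/s$^2$ in yaw. With the gains used there, an attitude error of about one degree already exhausts it, so large recovery maneuvers are flown in saturation.

A quadrotor controller designed directly on SE(3) was developed in \cite{Lee}. Attitude loops of this kind are almost globally stable, which is the most that continuous feedback allows \cite{BB}. However, the proofs assume that the commanded moment is delivered.

Ramp and Papadopoulos \cite{RP} drew attention to this gap. They proposed a surface-based controller and observed that a quadrotor has one actuator to spare when only its attitude is controlled. The collective thrust can then be shifted to keep the rotors within their limits. Their guarantees hold while the commanded moment remains attainable, and the companion paper \cite{RP2} explicitly excludes large attitude steps.

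Another line of work bounds each feedback term in advance, so that saturation never occurs \cite{RP2,Sanyal,Martins}. The recent hybrid design \cite{Martins} achieves global position and heading tracking under separate bounds on the thrust and on each torque. These designs fit the feedback to the limits. They do not say what happens to a given high-gain controller when the rotors saturate.

In practice an unattainable command is reduced by the allocator, either by priorities \cite{Faessler} or by scaling it without changing its direction \cite{Durham,Flacco}. Scaling preserves eigenaxis rotations, a fact used by Wie and Lu for rest-to-rest slews \cite{WieLu}. Seywald, Lim and Anthony gave sufficient conditions on state-dependent quaternion feedback gains for convergence from arbitrary initial states \cite{Seywald}. These two works are the closest to the present one, and the idea of reducing the motion to an eigenaxis rotation belongs to that line. To the author's knowledge, neither a necessary and sufficient condition on the saturation nor the failure described below has been given before.

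The main contributions are the following.

(1) A characterization is proved for controllers with gyroscopic cancellation and scalar acceleration gains, saturated by a direction-preserving limit that is time invariant and even in the rate error (Proposition 1). Almost global stability holds for all gains that damp at every attitude exactly when the limits for accelerating and braking agree about every axis. No convexity or isotropy is needed. The failure is a consequence of the topology of SO(3): a rotation that overshoots by half a turn is accelerated again, so an imbalance can supply energy on every revolution.

(2) A closed-form null-space allocator meeting the condition is derived (Proposition 3). With a fade of the attitude feedback at high rates, the controller of \cite{RP} becomes almost globally stable under the individual rotor limits, for every inertia and all positive gains. The command may be constant, or any motion with bounded rate and acceleration whose feedforward is attainable with a margin at all attitudes.

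(3) Two natural alternatives are shown to fail on open sets. Scaling the correction only as much as the rotors require causes permanent tumbling at high gains, for every diagonal nonspherical inertia (Proposition 4). This already happens with the vehicle and gains of \cite{RP} (Section V). Clipping each rotor at zero can leave the vehicle in permanent free fall in the position mode, for any gains, if its largest principal moment is about the thrust axis (Proposition 2).

\section{Quadrotor Kinetics Model}
The model is that of \cite{RP}. The inertial and body frames have axes $\bE_i$ and $\mathbf e_i$. The position, velocity, attitude and body angular velocity obey
\begin{equation}
\dot{\mathbf x}=\mathbf v,\quad m\dot{\mathbf v}=-mg\bE_3+f\bR\mathbf e_3,\quad
\dot\bR=\bR S(\bw),\quad \bJ\dot\bw=\bu-\bw\times\bJ\bw,
\end{equation}
where $S(\mathbf y)\mathbf z=\mathbf y\times\mathbf z$ and $\bJ$ is symmetric positive definite. The rotor thrusts $\mathbf F\in[f_{min},f_{max}]^4$ produce the collective thrust $f=\sum_i f_i$ and the moment
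\begin{equation}
\bu=\mathbf A\mathbf F,\qquad
\mathbf A=\begin{bmatrix}0&d&0&-d\\-d&0&d&0\\-b_T&b_T&-b_T&b_T\end{bmatrix},\qquad d,b_T>0.
\end{equation}
Conversely $f_i=f/4+p_i$, where $\mathbf p=\mathbf A^{\#}\bu$ is given by the pseudoinverse:
\begin{equation}
p_{1,3}=\mp\frac{u_2}{2d}-\frac{u_3}{4b_T},\qquad p_{2,4}=\pm\frac{u_1}{2d}+\frac{u_3}{4b_T}.\label{p}
\end{equation}
The rotor limits are therefore equivalent to
\begin{equation}
f^-(\bu):=4(f_{min}-\min_i p_i)\ \le\ f\ \le\ 4(f_{max}-\max_i p_i)=:f^+(\bu).\label{fint}
\end{equation}

Let $\Delta=f_{max}-f_{min}>0$, and let $\ell_1,\dots,\ell_6$ be the linear forms $(p_i-p_{i'})/\Delta$, $i<i'$. If $f$ is free, the attainable moments form the set $Z=\{N_Z\le1\}$, where
\begin{equation}
N_Z(\bu)=\max_j|\ell_j(\bu)|=\frac1{d\Delta}\max\Big\{|u_1|,\,|u_2|,\,\tfrac12\big(|u_1|+|u_2|+\tfrac d{b_T}|u_3|\big)\Big\}.\label{Z}
\end{equation}
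If $f\in(4f_{min},4f_{max})$ is held fixed, they form a smaller polytope $Z_f$. The gauge of a polytope $P$ is $N_P(\bu)=\inf\{s>0:\bu\in sP\}$. The point of $[l,h]$ nearest to $z$ is written $\clip(z;l,h)$.

\section{Quadrotor Tracking Controls under Saturation}
\subsection{Attitude Controlled Mode}
\subsubsection{Attitude tracking errors}
For a command with $\dot\bR_d=\bR_dS(\bw_d)$, let
\[
\bQ=\bR_d^T\bR,\qquad \eR=\tfrac12S^{-1}(\bQ-\bQ^T),\qquad \bw_r=\bQ^T\bw_d,\qquad \ew=\bw-\bw_r .
\]
Differentiation gives $\dot\bQ=\bQ S(\ew)$, $\dot{\mathbf e}_R=\bE\ew$ with $\bE=\frac12(\tr[\bQ]\bI-\bQ^T)$, and
\begin{gather}
\bJ\dot{\mathbf e}_\omega=\bu-\bu_d-\bG,\label{err}\\
\bu_d=\bw_r\times\bJ\bw_r+\bJ\bQ^T\dot\bw_d,\qquad \bG=\ew\times\bJ\ew+\mathbf C\ew,\nonumber\\
\mathbf C\mathbf y=\mathbf y\times\bJ\bw_r+\bw_r\times\bJ\mathbf y-\bJ(\mathbf y\times\bw_r).\nonumber
\end{gather}
Here $\bu_d$ is the feedforward moment. The gyroscopic term does no work: $\ew^T\bG=0$.

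\subsubsection{Attitude tracking controller}
The nominal controller is $\bu=\bu_d+\bG-\bJ\bnu$, with
\begin{equation}
\bnu=\lambda\,(a\eR+k\dot{\mathbf e}_R)+c\,\ew\label{nu}
\end{equation}
and $\lambda\equiv1$. The gains are called \emph{admissible} if $a,c>0$ and $0\le k\le a/c$. The two ends of this range are familiar.
\begin{itemize}
\item The surface-based controller of \cite{RP}, with arbitrary $k_R,k_\omega,\eta>0$, has $a=\eta k_R$, $c=\eta k_\omega$ and $k=a/c$.
\item The controller of \cite{Lee} with gain matrices $a\bJ$ and $c\bJ$, which is the benchmark in \cite{RP}, has $k=0$.
\end{itemize}
The damping matrix $c\bI+k\bE$ is positive definite at every attitude exactly when $k<c$. The substitution $(a,c,k)\mapsto(s^2a,sc,sk)$ multiplies the bandwidth by $s$. It preserves admissibility and the damping ratio.

\subsubsection{Saturated closed loop}
When the correction $\bnu$ is scaled down without changing its direction, the errors obey
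\begin{equation}
\dot\bQ=\bQ S(\ew),\qquad \dot{\mathbf e}_\omega=-\alpha\bnu,\qquad
\alpha=\min\Big\{1,\ \frac{r(\ew,-\bnu/\nm\bnu)}{\nm\bnu}\Big\},\label{loop}
\end{equation}
with $\alpha=1$ if $\bnu=0$. The \emph{authority} $r(\ew,\bn)$ is the largest acceleration allowed in the unit direction $\bn$. For use in Section IV, a \emph{fade} $\lambda(\ew)\in[0,1]$, equal to one near $\ew=0$, is permitted in \eqref{nu}.

Throughout, $0<r_{min}\le r\le r_{max}$, and $r$ and $\lambda$ are locally Lipschitz functions of $(\ew\ew^T,\bn)$ and of $\ew\ew^T$ respectively. In particular they are even in $\ew$, as is $\ew\times\bJ\ew$. The vector field \eqref{loop} is then locally Lipschitz and complete.

The loop is \emph{almost globally stable} if $(\bQ,\ew)=(\bI,0)$ is locally exponentially stable and attracts all initial states outside a set of measure zero. It \emph{tumbles} if $\liminf_{t\to\infty}\nm\ew>0$ on a nonempty open set of initial states. The authority is \emph{balanced} if
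\begin{equation}
r(w\bn,\bn)=r(w\bn,-\bn)\qquad\text{for all }w\ge0,\ \bn\in\mathrm S^2 .\label{bal}
\end{equation}

\textbf{Proposition 1.} With $\lambda\equiv1$, the loop \eqref{loop} is almost globally stable for all admissible gains with $k<c$ if and only if $r$ is balanced. More precisely, the following hold for any fade.
\begin{enumerate}[(i)]
\item If $r$ is balanced and the gains are admissible, the loop is almost globally stable under any one of these conditions:

(B1) $k<c$; \quad (B2) $\lambda$ has compact support; \quad (B3) $\lambda\equiv1$ and $r$ does not depend on $\ew$.
\item Let $w_0>0$ and $\bn\in\mathrm S^2$ be such that $\lambda(w\bn)=1$ for $w^2\le w_0^2+7r_{max}$. If $r(w_0\bn,\bn)\ne r(w_0\bn,-\bn)$, the loop tumbles for some $a,c>0$ with $k=0$.
\item Suppose in addition that $r(w\bn,\bn)\ne r(w\bn,-\bn)$ whenever $w_0^2\le w^2\le w_0^2+7r_{max}$. Let $(a,c,k)$ be admissible, and assume (B1) or (B2). Then the loop with gains $(s^2a,sc,sk)$ tumbles for all sufficiently large $s$.
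\end{enumerate}

The equivalence follows from (i) and (ii), since an imbalance at $w=0$ persists for small $w>0$.

The proofs use the eigenaxis motions $\bQ=\exp(\theta S(\bn))$, $\ew=w\bn$, with $\bn$ fixed. On them $\eR=\sin\theta\,\bn$ and $\bE\bn=\cos\theta\,\bn$. Hence they form an invariant cylinder, on which
\begin{equation}
\dot\theta=w,\qquad \dot w=-\clip(\nu;-\rho_+,\rho_-),\qquad \nu=\lambda\,(a\sin\theta+kw\cos\theta)+cw.\label{axial}
\end{equation}
Here $\rho_\pm=r(w\bn,\pm\bn)$ and $\lambda$ are locally Lipschitz functions of $y=w^2/2$. Where $w>0$, one has $dy/d\theta=\dot w$.

\textbf{Proof of Proposition 1.} Parts (ii) and (iii) are proved in Appendix B. For (i), every solution is shown to approach the eigenaxis motions, and a Lyapunov function is then built on each cylinder.
\begin{enumerate}[(a)]
\item Off-axis motion: Let $\bL=(\bQ-\bI)\ew$. The set $\{\bL=0\}$ is the union of the cylinders. By Proposition A in Appendix A,
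\begin{equation}
\tfrac{d}{dt}\nm\bL^2\le-2\alpha c\nm\bL^2 .\label{Ldecay}
\end{equation}

\item Boundedness of $\ew$: Under (B1), $\ew^T\bnu\ge(c-k)\nm\ew^2-a\nm\ew$. Under (B2), $\bnu=c\,\ew$ for large $\nm\ew$. In both cases $\nm\ew$ decreases when it is large.

Under (B3), write $r=r(\bn)$, an even function. Since $\nm{\dot{\mathbf e}_\omega}\le r_{max}$, it suffices to show that along a given solution $\nm\ew$ decreases over the interval $[t,t+2\pi/\nm{\ew(t)}]$ whenever $\nm{\ew(t)}$ is large enough.

Suppose that this fails at times $t_i$ with $w_i=\nm{\ew(t_i)}\to\infty$. Along a subsequence, $\ew(t_i)/w_i\to\bn$ and $\bQ(t_i)$ converges. The limit fixes $\bn$ because $\bL$ is bounded, so it equals $\exp(\theta_*S(\bn))$ for some $\theta_*$. In the variable $x=w_i(t-t_i)\in[0,2\pi]$, uniformly,
\[
\ew/w_i\to\bn,\qquad \bQ\to\exp((\theta_*+x)S(\bn)),\qquad \bnu/w_i\to(c+k\cos(\theta_*+x))\,\bn .
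\]
Thus $\frac d{dt}\nm\ew\to-r(\bn)\sgn(c+k\cos(\theta_*+x))$, boundedly and for almost every $x$. This limit has a negative integral because $c>0$, a contradiction.

\item Lyapunov function on a cylinder: By \eqref{bal}, $\rho_+=\rho_-=:\rho(y)$. Define
\[
\varphi(w)=\arctan(kw/a),\qquad \psi=\theta+\varphi(w),\qquad \hat a(y)=\lambda\sqrt{a^2+2k^2y}.
\]
Then $\nu=\hat a\sin\psi+cw$, and admissibility gives $0\le\varphi'\le k/a\le1/c$. Put
\[
\sigma_0(\psi,y)=\clip(\hat a\sin\psi;-\rho,\rho),\qquad \sigma_1=\clip(\hat a\sin\psi+cw;-\rho,\rho)=-\dot w .
\]
Extend $\sigma_0$ to $y<0$ by its value at $y=0$, and consider the scalar equation $dy/d\psi=-\sigma_0(\psi,y)$. Its right side is bounded, locally Lipschitz, and odd about both $\psi=0$ and $\psi=\pi$. Every solution is therefore even about both points, hence $2\pi$-periodic.

Let $H(\psi,y)$ be the value at $\psi=0$ of the solution through $(\psi,y)$. The function $H$ is locally Lipschitz and $2\pi$-periodic in $\psi$. By Gronwall's inequality, on each compact set there is $\kappa>0$ with $H(\psi,y')-H(\psi,y)\ge\kappa(y'-y)$ for $y'>y$.

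Along \eqref{axial}, $\dot\psi=w-\varphi'\sigma_1$ and $\dot y=-w\sigma_1$. Hence
\begin{equation}
(\dot\psi,\dot y)=\dot\psi\,(1,-\sigma_0)-(0,D),\qquad D=w(\sigma_1-\sigma_0)+\varphi'\sigma_0\sigma_1 .\label{D}
\end{equation}
The first term of $D$ is nonnegative because clipping is monotone. If $\sigma_0\sigma_1\ge0$, so is the second. If $\sigma_0\sigma_1<0$, the two clipped arguments have opposite signs and differ by $cw$. Then $0<|\sigma_1|\le c|w|$, and
\[
D\ge|w|(|\sigma_0|+|\sigma_1|)-|w||\sigma_0|>0 .
\]
Thus $D\ge0$ always. The vector $(1,-\sigma_0)$ is tangent to a level curve of $H$, so by \eqref{D} the upper right derivative of $H$ along \eqref{axial} is at most $-\kappa D$.

\item Solutions with constant $H$: Let $H$ be constant on a solution of \eqref{axial} that is bounded for $t\in\mathbb R$. Then $D\equiv0$, so $\sigma_1=\sigma_0$ wherever $w\ne0$. The two arguments differ there, so both are saturated and $|\dot w|\ge r_{min}$. If $w\ne0$ at some instant, follow the direction of time in which $|w|$ increases. Then $\dot w$ can never change sign and $|w|\to\infty$, which is impossible. The solution is therefore one of the two equilibria $(\theta,w)=(0,0)$ and $(\pi,0)$.

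\item Limit sets: Near $(\bI,0)$, $\alpha=\lambda=1$, and the linearization has the Hurwitz polynomial $z^2+(c+k)z+a$ on each axis. This equilibrium is exponentially stable.

Take a solution that does not converge to it. By (b), its limit set $\Lambda$ is compact and invariant, and it cannot contain $(\bI,0)$. Also $\alpha$ has a positive lower bound along the solution, so \eqref{Ldecay} gives $\Lambda\subset\{\bL=0\}$.

Each solution in $\Lambda$ thus lies on a cylinder. The function $H$ is constant on each of its two limit sets, forward and backward. By (d), both consist of the single point $(\pi,0)$. Since $H$ is monotone, it is constant on the whole solution, which must then be that equilibrium. Hence $\Lambda\subset\mathcal M=\{(\bQ,0):\tr\bQ=-1\}$.

\item Exceptional set: The set $\mathcal M$ is a compact surface of equilibria. Near it $\alpha=\lambda=1$, so the vector field is smooth. At the half turn about a unit vector $\mathbf m$, $\bE=-\mathbf m\mathbf m^T$. The linearization has the polynomial $z^2+(c-k)z-a$ along $\mathbf m$, and $z(z+c)$ in each of the two other directions.

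So $\mathcal M$ is normally hyperbolic with one unstable direction. By the stable manifold theorem \cite{HPS}, the states whose forward orbits stay near $\mathcal M$ lie in a $C^1$ hypersurface. Every nonconvergent solution lies in this hypersurface at some integer time. The backward flow is locally Lipschitz and preserves null sets, so the exceptional set has measure zero. $\blacksquare$
\end{enumerate}

\subsection{Position Controlled Mode}
The simplest response to the rotor limits is to clip each thrust and leave the collective command unchanged. This is shown next to be unsafe for every choice of gains.

For a constant target $\mathbf x_d$, the position controllers of \cite{RP,Lee} have the form
\begin{equation}
\bU=mg\bE_3-K_x(\mathbf x-\mathbf x_d)-K_v\mathbf v,\qquad f_p=\bU^T\bR\mathbf e_3,\qquad K_x,K_v>0,\label{U}
\end{equation}
where $f_p$ is the commanded collective thrust. The nominal attitude controller receives the command $\bR_d$ with third column $\bU/\nm\bU$ and heading $\bE_1$. The derivatives $\dot\bU,\ddot\bU$ that it needs may be computed from the actual motion or from the unconstrained model.

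\textbf{Proposition 2.} Let $\bJ=\mathrm{diag}(J_1,J_2,J_3)$ with $J_3>\max\{J_1,J_2\}$, and let $f_i=\clip(f_p/4+p_i;0,f_{max})$. Fix any gains and any attitude $\bR_0$ with $\bE_3^T\bR_0\mathbf e_3<0$. There is a nonempty open set of initial states from which free fall, with all four rotors stopped, solves the closed loop for all $t\ge0$. These states lie far below the target, with attitude arbitrarily near $\bR_0$ and arbitrarily small velocities.

\textbf{Proof of Proposition 2.} Consider the motion with $\mathbf F=0$. It suffices to show that all four commands are negative along it.
\begin{enumerate}[(a)]
\item Rotation: With $\boldsymbol\Pi=\bJ\bw$, both $\bR\boldsymbol\Pi$ and $\sum_i(J_i^{-1}-J_3^{-1})\Pi_i^2$ are conserved. If $\bw(0)\neq0$ makes a small angle with $\mathbf e_3$, so does $\boldsymbol\Pi(t)$ for all $t$. Then $\bR\mathbf e_3$ stays near the fixed direction of $\bR\boldsymbol\Pi$. For $\bR(0)$ near $\bR_0$, this gives $\bE_3^T\bR\mathbf e_3\le-2\kappa$ with a constant $\kappa>0$.
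\item Translation: Let $\nm{\mathbf x(0)-\mathbf x_d+h\bE_3}<1$ and $\nm{\mathbf v(0)}<1$. Then $\bU=K_x(h+gt^2/2)\bE_3+O(1+t)$, with a constant independent of $h$. As $h\to\infty$, $\bU/\nm\bU\to\bE_3$ uniformly in $t$. For large $h$ it follows that $f_p\le-\kappa K_xh/2$ at all times.
\item Commands: With either way of computing the derivatives, $\nm{\dot\bU}+\nm{\ddot\bU}=O(\nm\bU)$. Since $\bR_d$ is a smooth function of $\bU/\nm\bU$ near $\bE_3$, the signals $\bw_d$, $\dot\bw_d$ and $\mathbf p$ are bounded independently of $t$ and of large $h$. Thus $f_p/4+p_i<0$ for all $i$ and $t$ when $h$ is large. $\blacksquare$
\end{enumerate}

\section{Exploiting Overactuation Safely}
\subsection{Balanced Allocation}
Following \cite{RP}, the attitude is given priority and the collective thrust is chosen in the null space of $\mathbf A$. Proposition 1 adds one rule: a correction should be applied only to the extent that its opposite could also be applied.

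Assume that $\bw_d$ and $\dot\bw_d$ are continuous and bounded, and that
\begin{equation}
\beta_j:=\sup_{t,\bQ}|\ell_j(\bu_d)|<1,\qquad j=1,\dots,6 .\label{ref}
\end{equation}
This says that the feedforward is attainable with a margin at every attitude. It holds for all constant commands, and an assumption of the same type is made in \cite{Martins}.

Let $\beta_j'$ be the supremum of $|\ell_j(\mathbf C\mathbf y)|$ over $t$, $\bQ$ and unit vectors $\mathbf y$. Choose $\varepsilon>0$ with $\beta_j+\varepsilon\beta_j'<1-2\varepsilon$ for all $j$, and any rate ceiling $\Omega>0$. Define
\begin{gather}
h_j=|\ell_j(\ew\times\bJ\ew)|+\beta_j'\max\{\nm\ew,\varepsilon\},\qquad
\gamma=\max\Big\{\max_j(\beta_j+h_j),\ \frac{\nm\ew^2}{\Omega^2}\Big\},\label{al1}\\
\lambda=\clip\Big(\frac{1-\varepsilon-\gamma}{\varepsilon};0,1\Big),\qquad
\chi=\min\Big\{1,\ \min_j\frac{1-\varepsilon-\beta_j}{h_j}\Big\},\label{al2}\\
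\alpha=\min\Big\{1,\ \min_j\frac{1-\beta_j-\chi h_j}{|\ell_j(\bJ\bnu)|}\Big\},\qquad
\bu=\bu_d+\chi\bG-\alpha\bJ\bnu,\label{al3}\\
f=\clip\big(f_p;f^-(\bu),f^+(\bu)\big),\qquad f_i=f/4+(\mathbf A^{\#}\bu)_i .\label{al4}
\end{gather}
A ratio with zero denominator is read as $+\infty$, and $f_p$ is the collective thrust requested by any secondary task. The law has no memory and needs no iteration.

Where $\gamma\le1-2\varepsilon$, $\lambda=\chi=1$ and the nominal controller is changed only by the factor $\alpha$. For a constant command, $\alpha$ is then the largest number in $[0,1]$ for which both $\bG-\alpha\bJ\bnu$ and $\bG+\alpha\bJ\bnu$ are attainable. In particular, all of $Z$ is available at rest.

\textbf{Proposition 3.} Let the inertia, the rotor limits and the admissible gains be arbitrary, and let the command satisfy the assumptions above. Under \eqref{nu} and \eqref{al1}--\eqref{al4}:
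\begin{enumerate}[(i)]
\item $f_{min}\le f_i\le f_{max}$ in every state and at every time.
\item The attitude tracking error is almost globally stable on $\mathrm{SO}(3)\times\mathbb R^3$.
\item Suppose also that $\bR_d$ is constant with $\bR_d\mathbf e_3=\bE_3$, that $4f_{min}<mg<4f_{max}$, and that $f_p$ is given by \eqref{U}. Then the altitude error tends to zero whenever the attitude error does, for all $K_x,K_v>0$ and all initial positions and velocities.
\end{enumerate}

\textbf{Proof of Proposition 3.}
\begin{enumerate}[(a)]
\item Feasibility: Since $|\ell_j(\bG)|\le h_j$, \eqref{al3} gives $|\ell_j(\bu)|\le\beta_j+\chi h_j+\alpha|\ell_j(\bJ\bnu)|\le1$. So $\bu\in Z$, the interval \eqref{fint} is nonempty, and (i) follows.

\item Authority: The factor $\alpha$ has the form in \eqref{loop}, with
\[
r(\ew,\bn)=\Big(\max_j\frac{|\ell_j(\bJ\bn)|}{1-\beta_j-\chi h_j}\Big)^{-1}.
\]
The denominators lie in $[\varepsilon,1]$ and $N_Z$ is a norm, so $r$ lies between positive constants. Each $h_j$ is locally Lipschitz in $\ew\ew^T$, so $r$ and $\lambda$ have the required regularity. Also $r$ is even in $\bn$, hence balanced. The fade has compact support, and it equals one near zero because $\gamma(0)<1-2\varepsilon$.

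\item Reduction to \eqref{loop}: Let $W=\{\gamma\le1-\varepsilon\}$. On $W$, $\chi=1$, so \eqref{err} coincides with \eqref{loop}. On its boundary $\lambda=0$ and $\dot{\mathbf e}_\omega=-\alpha c\,\ew$. Since $\gamma$ is nondecreasing along rays from the origin, a short step in this direction stays in $W$. By Nagumo's theorem \cite{Blanchini}, $W$ is forward invariant.

Outside $W$, $\lambda=0$ and $\ew^T\bG=0$ give $\frac d{dt}(\ew^T\bJ\ew)=-2\alpha c\,\ew^T\bJ\ew$. The factor $\alpha$ has a positive lower bound on bounded sets, and $W$ contains a neighborhood of $\ew=0$. Every solution therefore enters $W$ in finite time.

Proposition 1(i) now applies, with (B2). A nonconvergent solution lies in the exceptional null set of \eqref{loop} at some integer time. The backward solution maps are locally Lipschitz, which proves (ii).

\item Altitude: Along a convergent solution, $\bu$ and $\bR\mathbf e_3-\bE_3$ decay exponentially. The thrust is bounded, so $\bU$ grows at most quadratically. The altitude error $z$ therefore obeys
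\[
m\ddot z=\sigma(-K_xz-K_v\dot z)+\delta(t),\qquad \sigma=\clip(\,\cdot\,;4f_{min}-mg,\,4f_{max}-mg),
\]
with $\delta$ decaying exponentially. The proper function $V=\frac m2\dot z^2-\int_0^z\sigma(-K_x\zeta)\,d\zeta$ satisfies
\[
\dot V=\dot z\,[\sigma(-K_xz-K_v\dot z)-\sigma(-K_xz)]+\dot z\delta\le|\delta|\sqrt{2V/m}.
\]
So $V$ is bounded and converges. The limit set of $(z,\dot z)$ is invariant for the equation with $\delta=0$, and $V$ is constant on it. On that set $\sigma$ is saturated wherever $\dot z\ne0$. As in step (d) of the proof of Proposition 1, boundedness forces $\dot z\equiv0$, and then $z=0$. $\blacksquare$
\end{enumerate}

\subsection{Greedy Allocation}
It may seem better to use all the moment that the rotors can deliver. Consider a constant command, so that $\ew=\bw$ and $\bG=\bw\times\bJ\bw$. Let $P=Z$ if the null space is used, and $P=Z_f$ if the collective thrust is held fixed. The \emph{greedy} rule is
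\begin{equation}
\bu=\chi\bG-\alpha\bJ\bnu,\qquad \alpha=\max\{\alpha'\in[0,1]:\ \chi\bG-\alpha'\bJ\bnu\in P\}.\label{greedy}
\end{equation}
High rates are handled as before. With $0<\varepsilon<1/2$, set $\chi=\min\{1,(1-\varepsilon)/N_P(\bG)\}$ and $\gamma=\max\{N_P(\bG),\nm\bw^2/\Omega^2\}$, and take $\lambda$ from \eqref{al2}. For $P=Z$, the greedy and balanced rules differ only in $\alpha$.

\textbf{Proposition 4.} Let $\bJ$ be diagonal, the command constant, and $\Omega$ sufficiently large. Put $f_*=2(f_{min}+f_{max})$. The greedy rule is almost globally stable for all admissible gains if and only if $\bJ$ is a multiple of $\bI$ and $P$ is $Z$ or $Z_{f_*}$. In that case the fade may be omitted. In every other case, for any admissible $(a,c,k)$, the loop with gains $(s^2a,sc,sk)$ tumbles for all sufficiently large $s$.

\textbf{Proof of Proposition 4.} As above, $\{\gamma\le1-\varepsilon\}$ is forward invariant. On it the loop is \eqref{loop}, with $r(\bw,\bn)=\max\{\rho:\chi\bG+\rho\bJ\bn\in P\}$. Writing the facets of $P$ as $\ell\le1$ gives $1/r=\max_\ell\,\ell(\bJ\bn)/(1-\ell(\chi\bG))$. So $r$ is an authority, with bounds independent of $\Omega$.
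\begin{enumerate}[(a)]
\item Stable cases: If $\bJ$ is a multiple of $\bI$, then $\bG=0$, the loop is \eqref{loop} everywhere, and $r=1/N_P(\bJ\bn)$. Both $Z$ and $Z_{f_*}$ are centrally symmetric. Proposition 1(i) applies with (B2), or with (B3) if the fade is omitted.

\item $P=Z_f$ with $f\ne f_*$: Let $l=f/4-f_{min}$ and $h=f_{max}-f/4$, so that $l\ne h$. Choose $\bn$ with $\bJ\bn$ a positive multiple of $(d,0,\tau b_T)$, where $\tau>0$ is small. For bounded $w$, $\bG(w\bn)=(0,O(\tau),0)$. By \eqref{p}, the moment $\bG+\mu\,(d,0,\tau b_T)$ has
\[
p_2=\mu(2+\tau)/4,\qquad p_4=-\mu(2-\tau)/4,\qquad p_1,p_3=O(\tau).
\]
Only rotors 2 and 4 reach a limit. For small $\tau$, the largest attainable values of $|\mu|$ in the two directions are $4\min\{l,h\}/(2-\tau)$ and $4\min\{l,h\}/(2+\tau)$, in some order. They differ.

\item $P\in\{Z,Z_{f_*}\}$ with $\bJ$ nonspherical: Assume $J_1\ne J_3$; otherwise $J_2\neq J_3$, and the first two axes exchange roles. Take $\bn=(\tau,\tau^2,1)$. Normalizing it only rescales $w$ and $\rho$ by a factor that tends to one. Then
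\[
\bu^\pm:=\bG(w\bn)\pm\rho\bJ\bn=w^2\big((J_3-J_2)\tau^2,\,(J_1-J_3)\tau,\,(J_2-J_1)\tau^3\big)\pm\rho\,\big(J_1\tau,\,J_2\tau^2,\,J_3\big).
\]
For $w$ and $\rho$ in compact subsets of $(0,\infty)$ and small $\tau>0$,
\begin{gather*}
|u_1^+|-|u_1^-|=2w^2(J_3-J_2)\tau^2,\qquad |u_2^+|-|u_2^-|=2\rho J_2\sgn(J_1-J_3)\,\tau^2,\\
|u_3^+|-|u_3^-|=O(\tau^3).
\end{gather*}
Fix a large $w_0$, and consider $w$ in a bounded range above $w_0/2$ and $\rho\in[r_{min}/2,r_{max}]$. For $P=Z$, the last entry of \eqref{Z} is the active one, and the sum of the first two differences is $\tau^2$ times a factor bounded away from zero. For $P=Z_{f_*}$, the gauge is proportional to $2\max\{|u_1|,|u_2|\}+\frac d{b_T}|u_3|$, and $|u_2^\pm|>|u_1^\pm|$. In both cases $N_P(\bu^+)\ne N_P(\bu^-)$ for small $\tau$. Hence $\rho_+\ne\rho_-$ throughout the range.

\item Conclusion: In (b) and (c), $\bG(w\bn)\to0$ as $\tau\to0$, uniformly for $w^2\le w_0^2+7r_{max}$; in (b) any $w_0>0$ will do. So $\lambda=1$ on this range when $\tau$ is small and $\Omega$ is large. Proposition 1(iii) applies with (B2). Its proof yields tumbling initial states arbitrarily near the speed $w_0$ on this axis, inside the invariant set on which the greedy loop equals \eqref{loop}. $\blacksquare$
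\end{enumerate}

\section{Numerical Examples}
The instability occurs for the parameters used in \cite{RP}. In SI units, with $g=9.81$, these are
\[
\bJ=\mathrm{diag}(0.072,\,0.0734,\,0.1477),\quad m=1.34,\quad d=0.3,\quad b_T=9.001\cdot10^{-3},\quad f_i\in[0,20].
\]
The surface-based gains there give $(a,c,k)\approx(4552.1,\,121.39,\,37.5)$, and the benchmark gains are $(3600,120,0)$. Take $\varepsilon=0.03$ and $\Omega=100$.

No simulation is used. Each example gives a piecewise linear function of $\theta$ whose slope is below the value of $dy/d\theta$ on its graph. By comparison it is a lower bound for $y$, and Proposition B in Appendix B then proves tumbling.

\emph{Greedy rule with the collective thrust held at $mg$.} Let $\bn$ be the direction of $\bJ^{-1}(d,0,b_T)$, a vector of length $4.1671$. This axis is within one degree of the roll axis. By \eqref{p}, rotor 3 limits the acceleration and rotor 2 limits the braking:
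\[
\rho_+\approx4.1671\,(mg-0.00738\,w^2),\qquad \rho_-\le4.1672\,mg/3<18.3 .
\]
For $0\le w\le13$, $\rho_+>49$. For these speeds, both sets of gains give $\nu<-200$ wherever $\sin\theta\le-\frac12$.

Start at rest at $\theta=-2\pi/3$. The slope $49$ gives $y(-\pi/6)\ge49\pi/2>76.9$. The slope $-18.3$ over the next $4\pi/3$ radians costs less than $76.7$, so $y(7\pi/6)>0$. The slope $49$ then applies again, and the vehicle completes the revolution with positive speed.

Thus, from rest with a $120^\circ$ error, and from all nearby states, both controllers tumble forever. Along this solution $w\le a/\sqrt{c^2-k^2}<39.5$ and $\gamma<0.88$, so the fade never acts.

\emph{Greedy rule with the null space fully used.} Take the surface-based gains and $\bn=(1,1,-0.1)/\sqrt{2.01}$. In the coordinates $\tilde\bu=(u_1,u_2,du_3/b_T)$, the set $Z$ is given by $|\tilde u_1|,|\tilde u_2|\le6$ and $\sum_i|\tilde u_i|\le12$. The moment $\bG+\rho\bJ\bn$ becomes
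\[
10^3\,\tilde\bu\approx w^2(-3.697,\ 3.766,\ 23.215)+\rho\,(50.78,\ 51.77,\ -347.23).
\]
Let $15\le w\le19$, that is, $112.5\le y\le180.5$. Here $\gamma<0.93$, so $\lambda=\chi=1$.
\begin{itemize}
\item At $\rho=38$, $\tilde\bu$ moves on the segment from $(1.10,2.81,-7.97)$ to $(0.60,3.33,-4.81)$, which lies in $Z$. So $\rho_+\ge38$.
\item At $\rho=-15.2$, $-\tilde u_1-\tilde u_2+\tilde u_3>12.04$. So $\rho_-<15.2$.
\item $\nu\le a\sin\theta+19(c+k\cos\theta)$, a sinusoid with mean $2306.4$ and amplitude $4607.5$. It is below $-180$ on an interval of length $2$.
\end{itemize}
Start at the left end of that interval with $y=112.5$. The slope $34$ gives $y\ge180.5$ at its right end. The rest of the revolution costs at most $15.2(2\pi-2)<65.2$, leaving $y>115$. The speed has increased, so the loop tumbles.

\emph{Balanced rule.} By Proposition 3, the same vehicle is almost globally stable with either set of gains. At rest it retains the full $83.3$ rad/s$^2$ in roll. A limit that is the same in all directions could not exceed $2.44$ rad/s$^2$.

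\section{Conclusion}
For geometric attitude controllers with gyroscopic cancellation and scalar acceleration gains, a direction-preserving limit that is even in the rate error preserves almost global stability for all admissible gains with $k<c$ exactly when it is balanced. On a quadrotor, the null-space strategy of \cite{RP} removes the imbalance caused by the collective thrust. The gyroscopic moment creates a second imbalance, which the allocator \eqref{al1}--\eqref{al4} removes in closed form.

The results assume exact parameters and instantaneous rotors. The tracking guarantee requires \eqref{ref}, which excludes commands as fast as the one-second flip in \cite{RP}. No convergence of the horizontal position is claimed. Allocators that scale the gyroscopic term together with the correction are covered only for spherical inertia and constant commands.

\appendices
\section{}
\textbf{Proposition A.} One has $\nm\eR\le1$ and $\nm\bE\le1$. Along \eqref{loop}, for any authority, $\bL=(\bQ-\bI)\ew$ satisfies \eqref{Ldecay}. Consequently $\nm\bL$ is nonincreasing and $\int_0^\infty\alpha\nm\bL\,dt\le\nm{\bL(0)}/c$. Wherever $\ew\ne0$,
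\begin{equation}
\Big\lVert\frac d{dt}\frac{\ew}{\nm\ew}\Big\rVert\le\alpha\nm\bL\Big(\frac a{\nm\ew^2}+\frac k{2\nm\ew}\Big).\label{drift}
\end{equation}

\textbf{Proof of Proposition A.} Let $\bQ$ be the rotation by $\theta$ about the unit vector $\mathbf m$, so that $\eR=\sin\theta\,\mathbf m$. The matrix $\bE$ is normal and commutes with $\bQ$. Its eigenvalues are $\cos\theta$ on $\mathbf m$ and $\frac12(1+e^{\pm i\theta})$ on $\mathbf m^\perp$. This gives the two norm bounds.

Since $\dot\bQ\ew=0$ and $(\bQ-\bI)\eR=0$,
\[
\dot\bL=-\alpha(\bQ-\bI)\bnu=-\alpha(c\bI+\lambda k\bE)\bL .
\]
Moreover $\bL\perp\mathbf m$, so $\bL^T\bE\bL=\frac12(1+\cos\theta)\nm\bL^2\ge0$. This proves \eqref{Ldecay}.

The left side of \eqref{drift} equals $\alpha\nm{\ew\times\bnu}/\nm\ew^2$. The bound follows from the identities $\eR\times\ew=\frac12(\bI+\bQ^T)\bL$ and $\bE\ew=\cos\theta\,\ew+\frac12\bQ^T\bL$. $\blacksquare$

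\section{}
One revolution that gains speed on one axis is enough to trap an open set of three-dimensional motions.

\textbf{Proposition B.} Assume (B1) or (B2). On some axis $\bn$, let the solution of \eqref{axial} from $(\theta_0,w_0)$, $w_0\ge0$, reach $\theta_0+2\pi$ with speed greater than $w_0$, and with $w>0$ in between. Then $\liminf_{t\to\infty}\nm\ew>0$ for all solutions of \eqref{loop} that start in a neighborhood of this initial state in $\mathrm{SO}(3)\times\mathbb R^3$.

\textbf{Proof of Proposition B.}
\begin{enumerate}[(a)]
\item Trapping on the axis: In $w>0$, orbits of \eqref{axial} are graphs over $\theta$ that cannot cross. The given solution therefore rotates forever, with $w(\theta+2\pi)>w(\theta)$. Let $w_1>0$ be its speed at the first odd multiple of $\pi$ after $\theta_0$.

By (B1) or (B2), there is $w_2>w_1$ at which $\nu>0$, and hence $\dot w<0$, for all $\theta$. Every solution from $(-\pi,w)$ with $w\in[w_1,w_2]$ then reaches $\theta=\pi$ with speed in $(w_1,w_2)$.

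\item One revolution off the axis: Let $\Sigma$ be the hypersurface of states in which $\bQ$ is a half turn. The solutions in (a) cross it transversally. If the half turn has axis $\mathbf m$, then $\nm\bL=2\nm{\mathbf m\times\ew}$. So the sets
\[
\Sigma_\delta=\Big\{(\bQ,\ew)\in\Sigma:\ w_1<\nm\ew<w_2,\ \ \Big\lVert\frac{\ew}{\nm\ew}-\bn\Big\rVert<\delta,\ \ \nm\bL<\delta\Big\}
\]
approach the compact set of initial states in (a) as $\delta\to0$. By continuous dependence, there are $\delta,w_*,T>0$ with the following property. Every solution from $\Sigma_\delta$ returns to $\Sigma$ after a time of at least $T$, with $w_1<\nm\ew<w_2$ on arrival and $\nm\ew\ge w_*$ on the way.

\item Induction: As long as $\nm\ew\ge w_*$, Proposition A bounds the total change in the direction of $\ew$ by $K\nm{\bL(0)}$, where $K=(a/w_*^2+k/(2w_*))/c$. Also $\nm\bL$ does not increase. A solution that starts in $\Sigma_{\delta/(1+K)}$ therefore lies in $\Sigma_\delta$ at every return, and has $\nm\ew\ge w_*$ forever.

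The given solution crosses the relatively open set $\Sigma_{\delta/(1+K)}$ transversally, one revolution after it has the speed $w_1$. So do all solutions that start near it. $\blacksquare$
\end{enumerate}

\textbf{Proof of Proposition 1(ii) and (iii).}
\begin{enumerate}[(a)]
\item Undamped revolution: Set $c=k=0$ in \eqref{axial}, and let $y_0$ be near $w_0^2/2$. The arcs below stay in $[y_0,y_0+\pi r_{max}]$, in the interior of the range where $\lambda=1$. Let $Y_\pm(a,y_0)$ be the value at $x=\pi$ of the solution of
\[
dy/dx=\min\{a\sin x,\ \rho_\pm(y)\},\qquad y(0)=y_0 .
\]
The orbit that leaves $\theta=-\pi$ with $y=y_0$ passes $\theta=0$ with $y=Y_+$. The orbit that arrives at $\theta=\pi$ with $y=y_0$ passes $\theta=0$ with $y=Y_-$.

If $Y_+>Y_-$, the first orbit lies above the second and gains speed over the revolution. The gain persists for small $c>0$, and Proposition B gives tumbling. Since $r$ is even in $\ew$, replacing $\bn$ by $-\bn$ exchanges $\rho_+$ and $\rho_-$. It therefore suffices to find $a$ and $y_0$ with $Y_+\ne Y_-$.

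\item Expansion for large $a$: Fix one sign and omit it. Define $y_1(y_0)$ by $\int_{y_0}^{y_1}dy/\rho=\pi$, so that $q:=dy_1/dy_0=\rho(y_1)/\rho(y_0)>0$. Then
\[
\int_{y_0}^{Y}\frac{dy}{\rho}=\int_0^\pi\min\Big\{\frac{a\sin x}{\rho(y(x))},1\Big\}dx=\pi-\frac{\rho(y_0)+\rho(y_1)}{2a}+O(a^{-2}).
\]
Indeed, the integrand equals one except within $O(1/a)$ of the two ends, where $y(x)$ is within $O(1/a)$ of $y_0$ and of $y_1$ respectively. Hence
\begin{equation}
Y(a,y_0)=y_1(y_0)-\frac{q(1+q)}{2a}\,\rho(y_0)^2+O(a^{-2}).\label{exp}
\end{equation}
Suppose that $Y_+=Y_-$ for all $a$ and all $y_0$ near $w_0^2/2$. The leading terms of \eqref{exp} show that the two functions $y_1$ coincide, and hence so do their derivatives $q$. The next terms then give $\rho_+(y_0)=\rho_-(y_0)$, contrary to the hypothesis. This proves (ii).

\item High bandwidth: In (iii), $\rho_+-\rho_-$ has a constant sign on the stated range. After replacing $\bn$ by $-\bn$ if necessary, it is positive. Consider the equation
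\[
dy/d\theta=\rho_+(y)\ \text{ on }(-\pi,0),\qquad dy/d\theta=-\rho_-(y)\ \text{ on }(0,\pi).
\]
Its solution from $y(-\pi)=w_0^2/2$ has $y(\pi)>w_0^2/2$, because descending to the initial level would take an angle $\int dy/\rho_->\int dy/\rho_+=\pi$.

With the gains $(s^2a,sc,sk)$, on the bounded range of speeds involved, the right side of $dy/d\theta$ in \eqref{axial} is bounded by $r_{max}$. It agrees with the equation above except within $O(1/s)$ of $\theta=0,\pm\pi$. By Gronwall's inequality the solutions converge uniformly as $s\to\infty$. The revolution therefore gains speed for all large $s$, and Proposition B proves (iii). $\blacksquare$
\end{enumerate}

\end{document}
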